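# The Worst Case of Random Methods for Identifying Nonredundant Constraints in Well-Rounded Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hit-and-run method of Smith and Telgen declares a constraint nonredundant when a random chord ends on it. Suppose that each of the $\ell$ facets of an $n$-dimensional polytope carries at least $1/N$ of the surface area. Treating the hit points as independent and uniform suggests that $N\ln(\ell/\alpha)$ iterations find every facet with probability $1-\alpha$. We analyze the algorithm without this model, for a uniform starting point and polytopes that are well rounded about their centroid. With uniformly distributed directions,

$$N\Big[n(\ln N)^{O(1)}+\exp\big((\sqrt2+o(1))\sqrt{\ln N\ln\ln N}\big)\Big]\ln(\ell/\alpha)$$

iterations suffice. For $\ln N\le n\le N/200$, examples show that no direction distribution fixed in advance avoids either term in brackets. The first is necessary up to logarithmic factors, and the second with its constant $\sqrt2$.

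## 1. INTRODUCTION

The random methods of Boneh and Golan [1979] and Smith and Telgen [1981] look for the facets of a polytope by drawing chords through a sequence of interior points. Constraints that are never struck are discarded, so one must know when to stop.

Smith and Telgen answer in terms of surface area. If the smallest of $\ell$ facets has share $1/N$ of the area ($N=r\ell$ in their notation), their Theorem 6 prescribes about $N\ln(\ell/\alpha)$ iterations, whatever the dimension. This is correct for independent uniform boundary points. Applying it to the algorithm requires their Theorem 1, which asserts that the hit points become uniform, together with an independence assumption. Neither premise holds in general. We determine what each failure costs.

Later work took other routes. Berbee et al. [1987] use a Bayesian stopping rule. Caron, Hlynka and McDonald [1992] study the best case when the hit probabilities are treated as parameters. Boender et al. [1991] obtain uniform boundary points from different chains. The mixing of the interior points was bounded by Lovász and Vempala [2006], Chen and Eldan [2026], and Kook and Vempala [2026]. The last paper gives a spectral gap of order about $n^{-2}$ on well-rounded bodies. Used in the usual way, this bounds the wait for a facet by about $n^2/h$, where $h$ is its stationary hit probability. That leaves $h$ to be estimated, and gives $n^2N$ even when $h=1/N$.

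Some condition on shape is needed. The four sides of a rhombus are equal, but the time to find them all is unbounded as the rhombus is flattened. Call a polytope **$\kappa$-round** if the standard deviation of a uniform point, in every direction, is at most $\kappa$ times the distance from the centroid to the boundary. Isotropic polytopes are 1-round (Kannan, Lovász and Simonovits [1995]), so every polytope has a 1-round affine image. Put

$$L=\ln N,\qquad \Lambda=\sqrt{2L\ln(\kappa L)}.$$

Asymptotic statements refer to $N\to\infty$ with $\ln\kappa=o(L)$, for instance with $\kappa$ fixed. They are uniform in $n$. The letters $C,c$ denote positive absolute constants.

Section 2 treats uniform directions on $\kappa$-round polytopes with at most $N$ facets. A facet of share at least $1/N$ has $h\ge N^{-1}e^{-(1+o(1))\Lambda}$. Dependence between iterations adds a term of only $nN(\kappa L)^{O(1)}$ to the resulting bound on the waiting time from a uniform start. This is smaller than $n^2N$ by a factor of about $n$.

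Section 3 shows that both losses occur for every direction law fixed in advance, when $\kappa\ge2$ and $L\le n\le N/200$. In that range uniform directions are therefore nearly optimal, in the worst case, within the whole class of Smith and Telgen. The conclusion lists what remains open.

## 2. THE ALGORITHM AND A STOPPING RULE FOR IT

Let $S\subset\mathbb R^n$, $n\ge2$, be a polytope with $\ell$ facets, volume $V$, surface area $A$ and uniform distribution $\mu$. The *share* of a facet $F$ is $|F|/A$. Given a direction law on the unit sphere and an interior point $X^0$, the algorithm repeats three steps.

**Step 1:** Draw a direction $\theta$ from the law, independently of the past.

**Step 2:** Form the chord through $X^k$ parallel to $\theta$, and identify the facets at its ends.

**Step 3:** Draw $X^{k+1}$ uniformly from this chord.

Every direction law preserves $\mu$. Let $\omega(x)$ be the probability that an iteration from $x$ identifies $F$, and let $h(F)=\int\omega\,d\mu$.

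Throughout this section directions are uniform, $S$ is $\kappa$-round with $1\le\kappa\le N$, $\ell\le N$, and $F$ has share at least $1/N$. We translate and scale so that $S$ has centroid $0$, contains the unit ball $B$, and has covariance at most $\kappa^2I$. Write $d(x)=\operatorname{dist}(x,\partial S)$, and let $\|\cdot\|$ be the $L^2$ norm for Lebesgue measure on $S$. Let $\Pi_\theta$ be the orthogonal projection that averages a function over chords parallel to $\theta$, and put $\mathcal E(f)=\mathbb E_\theta\|f-\Pi_\theta f\|^2$.

We use the following known results.

(a) For a unit vector $v$, $\mu(|\langle x,v\rangle|>\kappa t)\le e^{1-t}$ (Lovász and Vempala [2007]). Also $S\subset(n+1)\kappa B$ (Kannan, Lovász and Simonovits [1995]).

(b) A hyperplane section through the centroid has at least $1/e$ times the area of any parallel section (Makai and Martini [1996], Fradelizi [1997]).

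(c) The Poincaré constant of $\mu$ is at most $C\kappa^2\ln n\le C\kappa^2L$ (Klartag [2023]). Hence a 1-Lipschitz function of mean zero exceeds $t$ with probability at most $C\exp(-ct/(\kappa\sqrt L))$ (Gromov and Milman [1983]). We do not need the recent removal of the logarithm (see Bizeul, Klartag and Lehec [2026]).

(d) If $\bar f=\int f\,d\mu$, then $\|f-\bar f\|^2\le Cn^2\kappa^2L\,\mathcal E(f)$ (Kook and Vempala [2026], Theorem 1.1).

(e) Displacement interpolation for quadratic cost preserves a common upper bound on two probability densities (McCann [1997]).

Define

$$D=10\kappa L,\qquad \eta=\frac1{2\ln D},\qquad K=\ln\frac{7D}\eta,$$

$$\ln\Gamma=\frac{\sqrt{2(1+\eta)K(L+2)}+2K+1}{1-2\eta}.\tag{2.1}$$

Then $\eta<1/4$, $\ln\Gamma=(1+o(1))\Lambda$ and $\ln D=o(\Lambda)$.

**Lemma 1:** *We have $V/|F|\le DN/n$, and the centroid $b$ of $F$ satisfies $|b|\le D$.*

**Proof:** Let facet $F_i$ have centroid $b_i$, and let its hyperplane be at distance $H_i\ge1$ from $0$. The cone from $0$ over $F_i$ has measure $q_i=H_i|F_i|/(nV)$ and centroid $nb_i/(n+1)$. By (a),

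$$H_i\le|b_i|\le\tfrac32\kappa\int_0^\infty\min(1,e^{1-t}/q_i)\,dt=\tfrac32\kappa\big(2+\ln(1/q_i)\big).$$

Since $\sum q_i=1$, Cauchy–Schwarz gives

$$\frac{nV}A=\Big(\sum q_i/H_i\Big)^{-1}\le\sum q_iH_i\le\tfrac32\kappa(2+\ln\ell)\le5\kappa L.$$

This proves the first claim. It also shows that the cone over $F$ has measure at least $1/(5\kappa LN)$. The first display then gives $|b|\le9\kappa L$. ∎

Shrink the facet to $F'=(1-1/n)F+b/n$, which has area $a\ge|F|/e$. By convexity,

$$F'-tb+tB\subset S\qquad(0\le t\le1/n).\tag{2.2}$$

Let $Y$ be uniform on $F'$, and let $G$ be an independent standard Gaussian vector in $\mathbb R^n$. Put $M=3n\sqrt L\,\Gamma/a$. Lemma 1 gives

$$MV\le9\sqrt L\,D\,\Gamma N.\tag{2.3}$$

The next lemma finds a region from which $F$ is easy to see. If $F$ is hard to see at some scale, then Gaussian smoothing at that scale must add much entropy to $Y$. Only about $\ln N$ entropy is available over all scales.

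**Lemma 2:** *There are $s>0$, $\lambda\in(0,1/n]$ and $E\subset S$ such that the density $\psi$ of $Y+sG-\lambda b$ satisfies:*

*(i) $\int_E\psi\ge\eta$;*

*(ii) $\operatorname{dist}(x+\lambda b,F')\le\lambda/2$ for $x\in E$;*

*(iii) $\psi\le M\omega$ on $E$, and $2/(a\lambda)\le M$.*

**Proof:** Let $\varphi_t$ be the density of $Y+tG$. Its differential entropy is $u(t)+\ln t+\text{const}$, where $u(t)$ is the entropy of the component parallel to $F$. The function $u$ is nondecreasing, and $u(0)=\ln a$. Set

$$s_j=\frac{e^{-jK}}{3n\sqrt L},\qquad\Delta_j=u(s_j)-u(s_{j+1})\ge0.$$

*The total entropy.* Let $\bar S$ be the orthogonal projection of $S$ onto the subspace parallel to $F$, and let $\|\cdot\|_{\bar S}$ be its gauge. If $\xi$ is a standard exponential variable, then

$$\int e^{-2n(\|x\|_{\bar S}-1)_+}dx=|\bar S|\,\mathbb E\Big(1+\frac{\xi}{2n}\Big)^{n-1}\le2|\bar S|\le A.$$

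Entropy is at most the cross-entropy with the normalized integrand, so $u(t)\le\ln A+2nt\,\mathbb E\|G\|_S$. The gauge $\|G\|_S$ is a maximum of $\ell$ centered Gaussians of variance at most one, so its mean is at most $\sqrt{2L}$. Thus $u(s_0)\le\ln A+1$, and

$$\sum_{j\ge0}\Delta_j\le L+2.\tag{2.4}$$

*Distance to the facet.* Fix $j$ and put $s=s_{j+1}$. Let $I(t)$ be the Fisher information of $\varphi_t$, which is nonincreasing in $t$. By de Bruijn's identity (Stam [1959]), the entropy has derivative $I(t)/2$ with respect to $t^2$. Integrating from $s/2$ to $s$ gives

$$\tfrac38s^2I(s)\le\Delta_{j+1}+\ln2.$$

The point $\mathbb E[Y\mid Y+sG=x]=x+s^2\nabla\ln\varphi_s(x)$ belongs to $F'$. Therefore

$$\mathbb E\operatorname{dist}(Y+sG,F')^2\le s^4I(s)\le s^2(3\Delta_{j+1}+2).$$

Choose $\lambda=2s\sqrt{(3\Delta_{j+1}+2)/\eta}$. Then $\lambda\le1/n$ by (2.4). By Markov's inequality, the inequality in (ii) holds with $\psi$-probability at least $1-\eta$.

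*Comparison with a larger scale.* Let $t\in[s_j/e,s_j]$ and $U=-\ln\varphi_t$. The function $U$ is convex, because $\varphi_t$ is log-concave. Also $\nabla^2U(x)\preceq t^{-2}\,\mathrm{Id}$, the difference being $t^{-4}\operatorname{Cov}(Y\mid Y+tG=x)$. Jensen's inequality and the identity $\mathbb E\nabla U(Y+tG)=0$ give

$$\mathbb EU(Y+sG-\lambda b)\le\mathbb EU(Y+tG-\lambda b)\le\mathbb EU(Y+tG)+\frac{\lambda^2D^2}{2t^2}.$$

Subtract the entropy of $\psi$ and use $t\ge7Ds/(e\eta)$. This yields

$$\int\psi\ln(\psi/\varphi_t)\le\Delta_j+K+\eta\Delta_{j+1}+2\eta/3.$$

By convexity, the same bound holds with $\varphi_t$ replaced by the probability density $\Phi=\int_{s_j/e}^{s_j}\varphi_t\,dt/t$. The negative part of $\psi\ln(\psi/\Phi)$ is at most $\Phi/e$. Hence

$$\int\psi\,\big(\ln(\psi/\Phi)\big)_+\le w_j:=\Delta_j+\eta\Delta_{j+1}+K+1.$$

Consequently $\psi\le e^{w_j/(1-2\eta)}\Phi$ with $\psi$-probability at least $2\eta$. Let $E$ be the set where this inequality and that in (ii) both hold. Then (i) follows. By (2.2), $E\subset S$ and $d\ge\lambda/2$ on $E$.

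*The solid angle.* Let $\gamma_t$ be the density of $tG$, and let $\sigma_n$ be the area of the unit sphere in $\mathbb R^n$. Direct integration gives $\int_0^\infty\gamma_t(z)\,dt/t=1/(\sigma_n|z|^n)$. For $x\in E$, the solid angle subtended by $F'$ therefore gives

$$\omega(x)\ge\int_{F'}\frac{d(x)\,dy}{\sigma_n|x-y|^n}\ge\frac{a\lambda}2\Phi(x).$$

Moreover $2/\lambda\le1/s=3n\sqrt L\,e^{(j+1)K}$. So (iii) holds provided that $(j+1)K+w_j\le(1-2\eta)\ln\Gamma$. By (2.4), the average of the left side over $0\le j<J$ is at most

$$\frac{(J+1)K}2+\frac{(1+\eta)(L+2)}J+K+1.$$

For $J=\lceil\sqrt{2(1+\eta)(L+2)/K}\,\rceil$, this is at most the numerator in (2.1). Some $j$ therefore qualifies. ∎

**Theorem 3:** *Under the assumptions of this section,*

$$h(F)\ge\frac{\eta}{9\sqrt L\,D\,\Gamma N}=\frac1N\,e^{-(1+o(1))\Lambda}.$$

**Proof:** Lemma 2 gives $h(F)\ge\eta/(MV)$. Now apply (2.3). ∎

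We turn to the dependence between iterations. The following lemma replaces a function by a smooth one. Its first step is the dual certificate of Kook and Vempala [2026]. The harmonic projection is a standard device in the study of the divergence equation (compare Zsuppán [2020]).

**Lemma 4:** *For every $f\in L^2(S)$ there is a function $g$, harmonic in the interior of $S$, with $\|f-g\|^2+\|d\,\nabla g\|^2\le C\mathcal E(f)$.*

**Proof:** Let $X$ be a Lipschitz vector field with compact support in the interior of $S$. Integration by parts gives $\|\operatorname{div}X\|\le\|\nabla X\|$. The function $n\,\theta^T(\nabla X)\theta$ integrates to zero along chords parallel to $\theta$. Its mean over $\theta$ is $\operatorname{div}X$, and its mean square is at most $(\operatorname{div}X)^2+2|\nabla X|^2$. Pairing it with $f-\Pi_\theta f$ gives

$$\Big|\int f\operatorname{div}X\Big|\le\sqrt{3\mathcal E(f)}\,\|\nabla X\|.$$

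Let $f-g$ be the orthogonal projection of $f$ onto the closure of $\{\Delta w:w\in C_c^\infty\}$. Then $g$ is harmonic by Weyl's lemma. Taking $X=\nabla w$ and using $\|\nabla^2w\|=\|\Delta w\|$ shows that $\|f-g\|\le\sqrt{3\mathcal E(f)}$. It follows that

$$\Big|\int g\operatorname{div}X\Big|\le2\sqrt{3\mathcal E(f)}\,\|\nabla X\|.$$

Now take $X=\chi^2\nabla g$ with $\chi=(d-\varepsilon)_+$. The left side becomes $\|\chi\nabla g\|^2$. For harmonic $v$, integration by parts gives $\|\chi^2\nabla v\|\le2\|v\nabla(\chi^2)\|\le4\|\chi v\|$. Applying this to each $\partial_ig$ yields $\|\nabla X\|\le6\|\chi\nabla g\|$. Hence $\|\chi\nabla g\|\le12\sqrt{3\mathcal E(f)}$. Let $\varepsilon\to0$. ∎

The factor $n$ is saved by transporting a slice near $F$ to the central slice without compressing it. Transport between convex sets of comparable volume was studied by Eldan and Klartag [2014]. Put $a'=\eta a/2$.

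**Lemma 5:** *Let $\nu$ be a probability measure on a hyperplane parallel to $F$, at distance at least $1/4$ from $0$. Suppose that $\nu$ has density at most $1/a'$ and is carried by $S^\circ=\{x\in S:d(x)\ge1/(2n)\}$. Then, for $g$ smooth in the interior of $S$ and $\xi\in\mathbb R$,*

$$|\xi|\le2\int|g|\,d\nu+\frac C{\sqrt{a'}}\Big(n\kappa L^{3/2}\|d\,\nabla g\|+\|g-\xi\|\Big).$$

**Proof:** Let $\nu'$ be uniform on the central section of $(1-1/(2n))S$ parallel to $F$. It is carried by $S^\circ$. By (b), its density is at most $2e/|F|\le1/a'$.

Replace $x\sim\nu$ by $(1-t)x$, and $x\sim\nu'$ by $(1-t)x+tb$, with $t$ uniform on $[0,1/n]$. By (a), points move by at most $3\kappa$. Each resulting measure has density at most $4enV/a'\le N^C$ with respect to $\mu$. By (c), a 1-Lipschitz function of $\mu$-mean zero has integral at most

$$\int_0^\infty\min\big(1,\,CN^Ce^{-ct/(\kappa\sqrt L)}\big)\,dt\le C\kappa L^{3/2}$$

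against either measure. Kantorovich duality therefore couples $\nu$ and $\nu'$ with mean distance at most $C\kappa L^{3/2}$.

Keep the pairs at distance at most twice this bound, and renormalize. We obtain probability measures $\nu_0\le2\nu$ and $\nu_1\le2\nu'$ whose quadratic transport distance $W$ is at most $C\kappa L^{3/2}$.

Let $\nu_t$ be their displacement interpolation. The two hyperplanes are parallel, so (e) applies in dimension $n-1$, and $\nu_t$ has density at most $2/a'$ on its own hyperplane. These hyperplanes move with speed at least $1/4$. Thus $\bar\nu=\int_0^1\nu_t\,dt$ has $n$-dimensional density at most $8/a'$. It is carried by the convex set $S^\circ$. Integrating $\nabla g$ along the transport segments gives

$$\int|g|\,d\bar\nu\le\int|g|\,d\nu_0+W\Big(\int|\nabla g|^2d\bar\nu\Big)^{1/2}\le2\int|g|\,d\nu+2nW\sqrt{8/a'}\,\|d\,\nabla g\|.$$

Finally, $|\xi|\le\int|g|\,d\bar\nu+\sqrt{8/a'}\,\|g-\xi\|$. ∎

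**Theorem 6:** *Let $S$ be $\kappa$-round with $\ell\le N$ facets and $1\le\kappa\le N$, and use uniform directions. Put*

$$T=CN(D^5n+D^4\Gamma).$$

*If $X^0$ has density $f_0$ with respect to $\mu$, then $\lceil T\ln(\ell\|f_0\|_{L^2(\mu)}/\alpha)\rceil$ iterations identify all facets of share at least $1/N$ with probability at least $1-\alpha$.*

**Proof:** Let $Q_\theta$ act as $\Pi_\theta$ on chords that miss $F$, and as zero on the others. It is an orthogonal projection, so $Q=\mathbb E_\theta Q_\theta$ is self-adjoint and positive semidefinite. The probability of missing $F$ in $k$ iterations is $\int f_0\,Q^k1\,d\mu$. Also

$$\mathcal E_F(f):=\langle f,f-Qf\rangle=\mathbb E_\theta\|f-Q_\theta f\|^2\ge\max\Big(\mathcal E(f),\int_Sf^2\omega\Big).\tag{2.5}$$

It suffices to show that $\|f\|^2\le T\mathcal E_F(f)$ for all $f$. Then $Q$ has norm at most $1-1/T$, and a union bound over the facets finishes the proof.

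Take $g$ from Lemma 4. Since $\psi\le M\omega\le M$ on $E$, Cauchy–Schwarz gives

$$\int_E|g|\psi\le\int_E|f|\psi+\int_E|f-g|\psi\le C\sqrt{M\mathcal E_F(f)}.$$

Translate the measure $\psi1_E\,dx$ by $-tb$, with $t$ increasing from $0$ to $1/n-\lambda$, and call the final measure $\tilde\nu$. By (2.2) and Lemma 2(ii), $d(x-tb)\ge\lambda/2+t$ for $x\in E$. Furthermore $\int_{\mathbb R}\psi(x+tb)\,dt\le1/a$. Indeed, $\psi$ is at most $1/a$ times a Gaussian density in the coordinate normal to $F$, and the normal component of $b$ is at least one. Cauchy–Schwarz now gives

$$\int_0^{1/n-\lambda}\!\!\int_E|b|\,|\nabla g(x-tb)|\,\psi(x)\,dx\,dt\le D\sqrt{\frac2{a\lambda}}\,\|d\,\nabla g\|.$$

Therefore $\int|g|\,d\tilde\nu\le CD\sqrt{M\mathcal E_F(f)}$.

The measure $\tilde\nu$ has mass at least $\eta$ and is carried by $S^\circ$. Conditioning on the normal component of $G$ writes it as a mixture of measures on hyperplanes parallel to $F$, each of density at most $1/a$. Those that are nonzero lie at distance at least $1-1/n-\lambda/2\ge1/4$ from $0$. Components of mass below $\eta/2$ contribute at most $\eta/2$ in total. So some other component, normalized to a probability measure $\nu$, has density at most $1/a'$ and satisfies

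$$\int|g|\,d\nu\le\frac2\eta\int|g|\,d\tilde\nu.$$

Apply Lemma 5 with $\xi=\bar f$. Using (d), Lemma 4, (2.3) and $V/a'\le2eDN/(\eta n)$, we obtain

$$V\bar f^{\,2}\le C\Big(\frac{D^2MV}{\eta^2}+\frac{n^2\kappa^2L^3V}{a'}\Big)\mathcal E_F(f)\le CN(D^4\Gamma+D^5n)\,\mathcal E_F(f).$$

Since $n<N$, (d) bounds $\|f-\bar f\|^2$ by the same quantity. Adding the two bounds proves the claim. ∎

## 3. WORST-CASE TEST PROBLEMS

In the examples below, $F$ is the smallest facet and has share exactly $1/N$. Thus $N=r\ell$, as in the rule of Smith and Telgen.

We compute with uniform directions. Both $h(F)$ and $\mathcal E_F(f)$ are linear in the direction law, and averaging any law over rotations gives the uniform law. An upper bound on either quantity therefore holds for any prescribed law after a suitable rotation of $S$.

Let $\zeta$ be the height above the hyperplane of $F$ reached by a random chord from a uniform point of $F$. Integration over parallel chords gives

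$$h(F)=\frac{|F|}V\,\mathbb E\zeta.\tag{3.1}$$

If $S$ contains a ball of radius $\rho$, then $A\le nV/\rho$, so $h(F)\le n\,\mathbb E\zeta/(\rho N)$.

The first example places $F$ at the narrow end of a funnel. The widths of $F$ form a geometric sequence. Each time a chord gains a fixed factor in length, it must be accurately aimed in one more coordinate.

**Theorem 7:** *Let $\kappa\ge2$ and $L\le n\le e^\Lambda$, with $N$ large. For every direction law there is a $\kappa$-round $n$-polytope whose smallest facet $F$ has share $1/N$ and satisfies*

$$h(F)\le\frac1N\,e^{-(1-o(1))\Lambda}.$$

**Proof:** Fix $\varepsilon\in(0,1)$ and put

$$Z=\frac{\kappa L}{\ln L},\qquad\delta=\frac3Z,\qquad m=\Big\lfloor(1-\varepsilon)\sqrt{\frac{2L}{\ln(1/\delta)}}\Big\rfloor,\qquad q=n-m-1.$$

Then $m\to\infty$, $m\le\sqrt{2L}$, $q\sim n$ and $m\ln(1/\delta)\sim(1-\varepsilon)\Lambda$.

Let $t_j=\delta^{m-j+1}/n$ for $2\le j\le m$. The value $t_1\in(0,\delta^m/n]$ will be chosen below. Put $R(z)=4(1+z/(\kappa q))$, so that $R(Z)-4=o(L/n)$. Define $S$ as the set of $(z,y,w)\in[0,Z]\times\mathbb R^m\times\mathbb R^q$ satisfying

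$$\sum_{j=1}^m(|y_j|-t_j)_+\le\frac{2\sqrt m\,z}Z,\qquad\|w\|_\infty+\frac{\|y\|_1}{\sqrt m}\le R(z).\tag{3.2}$$

Let $F$ be the facet $z=0$.

*Roundness.* For $z<z'$, write $\beta=R(z')/R(z)$. The map $(y,w)\mapsto(y,\beta w)$ sends the slice at $z$ into the slice at $z'$. The map $(y,w)\mapsto(zy/z',w/\beta)$ sends the slice at $z'$ into the slice at $z$. The logarithmic derivative of the slice volume therefore lies between $qR'/R$ and $qR'/R+m/z$. It is at least $(1-o(1))/\kappa$ everywhere, and at most $(1+o(1))/\kappa$ for $z\ge Z/2$. Hence $(Z-z)/\kappa$ converges, with its moments, to a standard exponential variable.

By symmetry, the centroid is $(Z-(1+o(1))\kappa,0,0)$ and the covariance is diagonal. The ball of radius $3/2$ about the centroid lies in $S$. We have $\operatorname{Var}z\sim\kappa^2$ and $\operatorname{Var}w_i\le16/3+o(1)$. Given $z$ and the other coordinates of $y$, the density of $|y_j|$ has logarithmic derivative at most $-q/(5\sqrt m)$, so $\operatorname{Var}y_j=o(1)$. All variances are below $(3\kappa/2)^2$, and $S$ is $\kappa$-round.

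*$F$ is the smallest facet.* Let $P=\prod_j2t_j$ and $W=[-4+1/n,\,4-1/n]$. The second inequality of (3.2) holds whenever $\|y\|_1\le3/n$ and $w\in W^q$. Also $|W|^q\ge\frac348^q$ and $\sum t_j\le2\delta/n$. Thus

$$\tfrac348^qP\le|F|\le8^qP.$$

The facet $z=Z$ contains a translate of $F$. There are two other kinds of facet, indexed in part by signs $e_j=\pm1$.

- Consider a facet $\pm w_i+\sum_je_jy_j/\sqrt m=R(z)$. Its projection along $w_i$ contains the box given by $z\in[Z/2,Z]$, $e_jy_j\in[0,2t_j]$, and the other coordinates of $w$ in $W$. This box has volume at least $8^qP$.

- Consider a facet $\sum_{j\in J}(e_jy_j-t_j)=2\sqrt m\,z/Z$. Choose $j_0\in J$ and put $z_1=Z/(2\sqrt m\,n)$. The projection along $y_{j_0}$ contains the box given by $z\in[z_1,2z_1]$, $w\in W^q$, $|y_j|\le t_j$ for $j\notin J$, and $e_jy_j\in[t_j,3t_j]$ for $j\in J\setminus\{j_0\}$. Since $\frac34z_1\ge2t_{j_0}$, its volume is again at least $8^qP$.

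*The share of $F$.* The second inequality of (3.2) gives

$$V\le Z(2R(Z))^q\int_{\mathbb R^m}e^{-q\|y\|_1/(R(Z)\sqrt m)}dy\le Z\,8^qe^{L/\ln L}\Big(\frac{10\sqrt m}n\Big)^m.$$

For $t_1=\delta^m/n$, using $A\le nV$, we obtain

$$\ln\frac A{|F|}\le\frac{m(m+1)}2\ln\frac1\delta+o(L)=\big((1-\varepsilon)^2+o(1)\big)L<L.$$

The share tends continuously to zero with $t_1$. Choose $t_1$ to make it exactly $1/N$.

*The chords.* Start at $(0,y,w)\in F$ in the direction $(|G_0|,G',G'')$, where $(G_0,G',G'')$ is standard Gaussian. Let $1\le i\le m$, and suppose that the chord reaches a height $z\ge\delta^{m-i}/n$. Then $2\sum_{j\le i}t_j\le4\delta z$. The first inequality of (3.2) implies

$$\sum_{j\le i}|G'_j|\le\Big(4\delta+\frac{2\sqrt m}Z\Big)|G_0|\le\delta\sqrt m\,|G_0|.$$

An $\ell_1$ ball of radius $t$ in $\mathbb R^i$ has Gaussian measure at most $t^i/i!$, and $\mathbb E|G_0|^i\le\sqrt{i!}$. Therefore

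$$\mathbb P(\zeta>z)\le\delta^i\sqrt{m^i/i!}\le e^{m/2}\delta^i\qquad(z\ge\delta^{m-i}/n).\tag{3.3}$$

Long chords are stopped by the constraints on $w$. Given $y$, the coordinates of $w$ are independent and uniform on $[-R_0,R_0]$, where $4-1/n\le R_0\le4$. Except with probability $N^{-1/30}$, some coordinate has $|G''_i|\ge1$ and starts within $L/n$ of the endpoint toward which it moves. Since $R(Z)-R_0\le L/n$, this forces $\zeta\le2L|G_0|/n$. Hence

$$\mathbb P(\zeta>2L^{3/2}/n)\le2N^{-1/30}.$$

Now integrate the tail of $\zeta$. By (3.3), each of the $m$ intervals between the points $0,\delta^{m-1}/n,\dots,\delta/n,1/n$ contributes at most $e^{m/2}\delta^{m-1}/n$. Using (3.3) with $i=m$ beyond $1/n$, we get

$$n\,\mathbb E\zeta\le(m+2L^{3/2})e^{m/2}\delta^{m-1}+2nZN^{-1/30}\le e^{-(1-\varepsilon-o(1))\Lambda}.$$

The last step uses that $n$, $Z$ and $e^\Lambda$ are $N^{o(1)}$. Apply (3.1), and let $\varepsilon$ tend slowly to zero. ∎

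The second example is a regular simplex with one corner removed. Here the delay comes from dependence between iterations.

**Theorem 8:** *Let $L^3\le n\le N/200$, with $N$ large. For every direction law there is a 2-round $n$-polytope whose smallest facet has share $1/N$ and, from a uniform start, is missed by the first $\lfloor cnN\rfloor$ iterations with probability at least $3/4$.*

**Proof:** Let $\Sigma=\{(x_0,\dots,x_n):x_i\ge0,\ \sum x_i=n\}$. Define

$$\beta=\frac{n+1}{N+n-1}\le\frac1{100},\qquad\varepsilon=\beta^{1/(n-1)},\qquad\tau=n(1-\varepsilon).$$

Let $S=\Sigma\cap\{x_0\le\tau\}$, and let $F$ be the facet $x_0=\tau$. Relative to a facet of $\Sigma$, the facets of $S$ have areas $\beta$, $1$, and $1-\beta$ ($n$ times). So $F$ is smallest and has share $1/N$.

The simplex $\Sigma$ has scalar covariance $\sigma^2I$ and inradius at least $\sigma$. Since $\tau\ge2$, the cut misses its inscribed ball. It removes at most $1/100$ of the volume. It therefore moves the centroid by at most $0.11\sigma$ and multiplies variances by at most $1/0.99$. Thus $S$ is 2-round.

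Let $f=\min(1,\tau-x_0)$. For any direction law, $Q$ preserves positivity and has spectrum in $[0,1]$. The probability of missing $F$ in $k$ iterations is consequently

$$\frac{\langle1,Q^k1\rangle}V\ge\frac{\langle f,Q^kf\rangle}V\ge\frac{\|f\|^2-k\,\mathcal E_F(f)}V.\tag{3.4}$$

The fraction of $\Sigma$ with $x_0\ge\tau-i$ is $(\varepsilon+i/n)^n\le(e^i+o(1))\beta$ for $i=1,2$. In particular, $\|f\|^2/V\ge0.9$.

It remains to bound $\mathcal E_F(f)$. Take a uniform point of $\Sigma$, and write $(x_1,\dots,x_n)=(n-x_0)Y$. The vector $Y$ is uniform on the standard simplex and independent of $x_0$. Represent the direction by $U$, a standard Gaussian vector in $\mathbb R^{n+1}$ with its coordinate average subtracted. Except with probability $e^{-cn}$, the positive parts and the negative parts of $U_1,\dots,U_n$ each sum to at least $n/3$.

In the directions $\pm U$, the chord extends for parameter lengths at most

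$$s_\pm=n\min\{Y_i/|U_i|:i\ge1,\ \pm U_i<0\}.$$

For $U$ outside the exceptional event,

$$\mathbb P(s_\pm>s\mid U)\le(1-s/3)_+^{n-1}\le e^{-ns/6}.$$

The coordinate $x_0$ varies along the chord by at most $\xi=|U_0|(s_++s_-)$, which is independent of $x_0$. The preceding bounds give

$$\mathbb E\min(1,\xi^2)\le C/n^2,\qquad\mathbb P(\xi>1)\le Ce^{-cn^{2/3}}\le N^{-2}.$$

Since $f$ vanishes on $F$, the quantity $|f-Q_\theta f|$ is at most the oscillation of $f$ on the chord. This oscillation is at most $\min(1,\xi)$, and it is zero when $x_0<\tau-2$ and $\xi\le1$. By the identity in (2.5),

$$\mathcal E_F(f)/V\le C(\beta/n^2+N^{-2})\le C/(nN).$$

Substitute this in (3.4). ∎

**Note:** A loss beyond all powers of $\ln N$ persists for nearly isotropic polytopes. Take the same truncated simplex with $n=\lfloor2\sqrt{L/\ln L}\rfloor$. Its covariance is within a factor $1+o(1)$ of a scalar matrix. Suppose that a chord from $y\in F$ in unit direction $\theta$ has length at least $n\varepsilon$. Then $\theta_0\ge-1$ and $\theta_i\ge-y_i/(n\varepsilon)$ for $i\ge1$. These inequalities define a translate of $(2/n)\Sigma$ that contains $0$ and has volume $2^n\sqrt{n+1}/n!$. Comparison with the unit ball shows that such directions have probability at most $n^{-(1/2-o(1))n}$. Since $S$ has diameter at most $2n$, (3.1) gives

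$$h(F)\le N^{-1}\exp\big(-(\tfrac12-o(1))\sqrt{L\ln L}\big).$$

We can now state how far the class of methods can be improved. Consider all $\kappa$-round $n$-polytopes with smallest share $1/N$. Let $k^*$ be the least number of iterations with which a single direction law identifies every facet of each of them, from a uniform start, with probability at least $1/2$.

**Theorem 9:** *If $\kappa\ge2$, $\ln\kappa=o(L)$ and $L\le n\le N/200$, then as $N\to\infty$,*

$$cN\big(n+e^{(1-o(1))\Lambda}\big)\le k^*\le N\big(C(\kappa L)^6n+e^{(1+o(1))\Lambda}\big).$$

*Uniform directions attain the upper bound.*

**Proof:** The upper bound is Theorem 6. In $k$ stationary iterations, $F$ is hit with probability at most $k\,h(F)$. Theorem 7 therefore gives the exponential term when $n\le e^\Lambda$. Theorem 8 gives the term $cnN$ when $n\ge L^3$. If $n<L^3$ the exponential term dominates, and if $n>e^\Lambda$ the term $nN$ dominates. ∎

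## 4. CONCLUSION

On well-rounded polytopes, surface area does support a stopping rule for hit-and-run, but the rule of Smith and Telgen needs two corrections. Nonuniform hit points cost a factor $e^{(1+o(1))\Lambda}$ in the worst case. Dependence between iterations costs a factor $n$, up to logarithms. The two costs add, and in the range of Theorem 9 no direction law fixed in advance removes either.

We have not optimized the logarithmic factor in the first term, and Theorem 9 does not cover dimensions below $\ln N$. For asymptotically isotropic polytopes, Theorem 3 and the note above place the worst-case constant multiplying $\sqrt{\ln N\ln\ln N}$ between $1/2$ and $\sqrt2$. The lower bounds do not apply to directions chosen with knowledge of the polytope or learned during the run.

## REFERENCES

1. Berbee, H. C. P., Boender, C. G. E., Rinnooy Kan, A. H. G., Scheffer, C. L., Smith, R. L. and Telgen, J. [1987], "Hit-and-Run Algorithms for the Identification of Nonredundant Linear Inequalities," *Math. Programming* 37, 184–207.
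2. Bizeul, P., Klartag, B. and Lehec, J. [2026], "Presenting a Proof of the Kannan–Lovász–Simonovits Conjecture," arXiv:2610.05474.
3. Boender, C. G. E., et al. [1991], "Shake-and-Bake Algorithms for Generating Uniform Points on the Boundary of Bounded Polyhedra," *Operations Research* 39, 945–954.
4. Boneh, A. and Golan, A. [1979], "Constraints' Redundancy and Feasible Region Boundedness by Random Feasible Point Generator (RFPG)," EURO III, Amsterdam.
5. Caron, R. J., Hlynka, M. and McDonald, J. F. [1992], "On the Best Case Performance of Hit and Run Methods for Detecting Necessary Constraints," *Math. Programming* 54, 233–249.
6. Chen, Y. and Eldan, R. [2026], "Hit-and-Run Mixing via Localization Schemes," *Discrete Comput. Geom.* 75, 747–794.
7. Eldan, R. and Klartag, B. [2014], "Dimensionality and the Stability of the Brunn–Minkowski Inequality," *Ann. Sc. Norm. Super. Pisa* 13, 975–1007.
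8. Fradelizi, M. [1997], "Sections of Convex Bodies Through Their Centroid," *Arch. Math.* 69, 515–522.
9. Gromov, M. and Milman, V. D. [1983], "A Topological Application of the Isoperimetric Inequality," *Amer. J. Math.* 105, 843–854.
10. Kannan, R., Lovász, L. and Simonovits, M. [1995], "Isoperimetric Problems for Convex Bodies and a Localization Lemma," *Discrete Comput. Geom.* 13, 541–559.
11. Klartag, B. [2023], "Logarithmic Bounds for Isoperimetry and Slices of Convex Sets," *Ars Inveniendi Analytica*, Paper 4.
12. Kook, Y. and Vempala, S. S. [2026], "Spectral Gaps of Hit-and-Run and Coordinate Hit-and-Run," arXiv:2608.16878.
13. Lovász, L. and Vempala, S. [2006], "Hit-and-Run from a Corner," *SIAM J. Comput.* 35, 985–1005.
14. Lovász, L. and Vempala, S. [2007], "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Structures Algorithms* 30, 307–358.
15. Makai, E., Jr. and Martini, H. [1996], "The Cross-Section Body, Plane Sections of Convex Bodies and Approximation of Convex Bodies, I," *Geom. Dedicata* 63, 267–296.
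16. McCann, R. J. [1997], "A Convexity Principle for Interacting Gases," *Adv. Math.* 128, 153–179.
17. Smith, R. L. and Telgen, J. [1981], "Random Methods for Identifying Nonredundant Constraints," Technical Report 81-4, Dept. of Industrial and Operations Engineering, University of Michigan.
18. Stam, A. J. [1959], "Some Inequalities Satisfied by the Quantities of Information of Fisher and Shannon," *Information and Control* 2, 101–112.
19. Zsuppán, S. [2020], "Connections Between Optimal Constants in Some Norm Inequalities for Differential Forms," *Z. Anal. Anwend.* 39, 171–184.
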